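# A SHORT PROOF OF THE SECOND ORDER OPTIMALITY CONDITIONS FOR PERIODIC CONTROL OF SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang obtained first and second order conditions for weak local minimizers of a time-periodic control problem for a semilinear parabolic equation. In their setting the dimension is at most three, the control acts on an open subset and has a quadratic cost, and the nonlinearities grow polynomially, with restricted exponents in dimension three. We give a short, self-contained proof under the same assumptions. The admissible pairs form a manifold, and both second order conditions follow from one Taylor expansion on it. No penalization, null controllability or observability inequality is used. The unique continuation property that we need is proved directly, with a weight independent of time.

## 1. INTRODUCTION

**Notation:** Let $\Omega\subset\mathbb R^N$, $N\le 3$, be a bounded connected open set of class $C^2$, and let $m$ be the indicator function of a nonempty open set $\omega\subset\Omega$. Fix $T>0$ and put $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(Q)$, and $\nabla$ is the gradient in $x$. Let $M=(a_{ij})$ be a symmetric matrix with entries in $C^2(\bar\Omega)$, such that $M\zeta\cdot\zeta\ge\Lambda|\zeta|^2$ for some $\Lambda>0$. Set $Ay=-\operatorname{div}(M\nabla y)$ on $D(A)=H^2(\Omega)\cap V$. We work in the Hilbert spaces
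$$
Y=W^{1,2}(0,T;H)\cap L^2(0,T;D(A)),\qquad Y_{per}=\{y\in Y: y(0)=y(T)\},\qquad X=Y_{per}\times L^2(Q),
$$
with $\|(z,v)\|_X^2=\|z\|_Y^2+\|v\|^2$. Recall that $Y\hookrightarrow C([0,T];V)$ and $V\hookrightarrow L^6(\Omega)$. In particular, by Hölder's inequality,
$$
\|az\|\le C\|a\|_{L^\infty(0,T;L^3(\Omega))}\|\nabla z\|,\qquad z\in L^2(0,T;V). \tag{1.1}
$$

**Problem:** Define
$$
J(y,u)=\int_Q[g(t,y)+h(u)]\,dx\,dt,\qquad E(y,u)=y'+Ay+f(t,y)-mu,
$$
and consider
$$
(P)\qquad \text{minimize } J \text{ over } \mathcal P_{ad}=\{(y,u)\in X: E(y,u)=0\}.
$$
We follow the terminology of [13].

($\mathbf a_1$) The elements of $\mathcal P_{ad}$ are the *admissible pairs*. For such a pair $(y^*,u^*)$, the set $\mathcal B_\delta(y^*,u^*)$ consists of the admissible $(y,u)$ with $\|y-y^*\|_Y\le\delta$ and $\|u-u^*\|\le\delta$. A *weak local minimizer* is an admissible pair that minimizes $J$ on this set for some $\delta>0$.

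($\mathbf a_2$) An admissible pair $(y^*,u^*)$ is a *normal extremal* if it has a *costate*, that is, a function $p^*\in Y_{per}$ with
$$
-p^{*\prime}+Ap^*+f_y(t,y^*)p^*=-g_y(t,y^*),\qquad mp^*=h'(u^*). \tag{1.2}
$$
The corresponding *Lagrangian* is $\mathcal L=J+(p^*,E)$.

($\mathbf a_3$) The *critical cone* at $(y^*,u^*)$ is the closed subspace
$$
\mathcal C(y^*,u^*)=\{(z,v)\in X: z'+Az+f_y(t,y^*)z=mv\}.
$$

**Assumptions:** All results on $(P)$ are proved under the following hypotheses, taken from [13].

(H1) The function $f$ is continuous on $[0,T]\times\mathbb R$ and $C^2$ in its second variable, and
$$
|f_r(t,r)|\le C(1+|r|^{r_1}),\qquad |f_{rr}(t,r)|\le C(1+|r|^{r_2}),
$$
$$
|f_{rr}(t,r)-f_{rr}(t,\hat r)|\le C(1+|r|^{r_3}+|\hat r|^{r_3})|r-\hat r|.
$$
The exponents are nonnegative. If $N=3$, then $r_1\le2$, $r_2\le1$, $r_3=0$.

(H2) The function $g$ has the same continuity and smoothness, and obeys the same three bounds with nonnegative exponents $m_1,m_2,m_3$. If $N=3$, then $m_1\le3$, $m_2\le2$, $m_3\le1$.

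(H3) The function $h$ is a quadratic polynomial with $h''=\alpha>0$.

The further assumption $g\ge0$ of [13] will not be needed. By Theorem A.3, $\mathcal L$ is of class $C^2$, and
$$
\mathcal L''(y^*,u^*)(z,v)^2=\int_Q\big\{[g_{yy}(t,y^*)+p^*f_{yy}(t,y^*)]z^2+\alpha v^2\big\}\,dx\,dt .
$$

**Main results:** We reprove Theorems 2.1, 3.2 and 4.1 of Liu and Wang [13].

*First order condition.* Every weak local minimizer is a normal extremal, and its costate is unique.

*Second order sufficient condition.* Suppose that $(y^*,u^*)$ is a normal extremal and that, for some $\gamma>0$,
$$
\mathcal L''(y^*,u^*)(z,v)^2\ge\gamma\big(\|z(0)\|_H^2+\|v\|^2\big)\quad\text{for all }(z,v)\in\mathcal C(y^*,u^*). \tag{1.3}
$$
Then $(y^*,u^*)$ is a weak local minimizer, and $J$ grows quadratically on $\mathcal P_{ad}$ near it.

*Second order necessary condition.* At every weak local minimizer,
$$
\mathcal L''(y^*,u^*)(z,v)^2\ge0\quad\text{for all }(z,v)\in\mathcal C(y^*,u^*). \tag{1.4}
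$$

**Motivations:** A control need not determine a unique periodic state, so $(P)$ cannot in general be reduced to a problem in $u$ alone. In [13] this difficulty is met by two separate arguments. Sufficiency uses null controllability to correct the difference of two admissible pairs into a critical direction. Necessity uses a two-parameter family of penalized problems, convergence arguments from [18], and a theorem restoring periodicity under perturbation of the potential. Both rely on the controllability and observability results of [8]. Our aim is to dispense with all of these tools.

**Strategy and novelty:** We show that the derivative of $E:X\to L^2(Q)$ is surjective. The inverse function theorem then parametrizes $\mathcal P_{ad}$ locally by the critical cone, and the three conditions follow by calculus.

Periodicity is what makes surjectivity easy. First, on periodic functions $\partial_t+A$ is an isomorphism and the potential is a compact perturbation. The range is therefore automatically closed, and only qualitative unique continuation remains to be proved. Second, in a Carleman estimate with a time-independent weight, the cross term containing the time derivative integrates to zero over a period. What is left is an interior elliptic computation, with no boundary terms, singular time factors or globally constructed weight.

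Apart from standard facts about $A$ and Sobolev spaces, and Gronwall's inequality, we quote only two theorems.

- *Fredholm alternative.* The sum of an isomorphism and a compact operator has closed range, whose codimension is finite and equals the dimension of the kernel.
- *Inverse function theorem.* A $C^1$ map between Banach spaces is a $C^1$ diffeomorphism near any point where its derivative is bijective.

**Previous works:** The results are those of [13]; our contribution is the proof. The first order condition for global minimizers is due to Wang and Wang [18]. Periodic problems for ordinary differential equations are treated in [1].

The individual ideas are classical. Treating state and control as independent unknowns goes back to Lions [12]; see also [4]. The parametrization of a regular level set is Lyusternik's [15], and abstract second order conditions under such regularity are in [16]. Frankowska and Lü [3] use inverse mapping theorems to obtain second order necessary conditions under endpoint constraints. Closed range arguments appear in periodic control in [2, 6], and finite codimensionality is central in [11]. Fourier expansion in time is a standard tool for periodic parabolic problems; see, for example, [10].

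Unique continuation is known in much greater generality than we need [8, 9, 17]. Our computation uses Hörmander's exponential weight [7] and the splitting of Fursikov and Imanuvilov [5]. The cancellation of a total time derivative for periodic functions is also used in [14, Appendix A.2].

**Plan of the work:** In Section 2 we construct the parametrization and deduce the first order condition. Sections 3 and 4 contain the sufficient and the necessary condition. The Appendix, which is independent of these sections, proves the Fredholm property, unique continuation and differentiability.

## 2. FIRST ORDER OPTIMALITY CONDITION

Fix an admissible pair $\xi^*=(y^*,u^*)$, and write $\mathcal C=\mathcal C(y^*,u^*)$ and $a=f_y(t,y^*)$. By Theorem A.3, $a\in L^\infty(0,T;L^3(\Omega))$ and $E$ is $C^1$. Define $L^\pm:Y_{per}\to L^2(Q)$ by
$$
L^\pm z=\pm z'+Az+az. \tag{2.1}
$$
The derivative of $E:X\to L^2(Q)$ at $\xi^*$ is then $D(z,v)=L^+z-mv$, and $\ker D=\mathcal C$.

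**Theorem 2.1.** *Assume (H1)–(H3). If $\xi^*$ is a weak local minimizer of $(P)$, then it is a normal extremal. A normal extremal has exactly one costate.*

The following proposition is the basis of all three main results.

**Proposition 2.2.** *The operator $D$ is surjective. Moreover, there is a homeomorphism $\Phi$ from a neighborhood of $0$ in $\mathcal C$ onto a neighborhood of $\xi^*$ in $\mathcal P_{ad}$ such that*
$$
\Phi(\eta)=\xi^*+\eta+o(\|\eta\|_X)\quad\text{as }\eta\to0. \tag{2.2}
$$

*Proof.* The range of $D$ contains that of $L^+$, which is closed and of finite codimension by Theorem A.1(ii). Hence the range of $D$ is closed. Let $p\in L^2(Q)$ be orthogonal to it. Then $mp=0$, and $(p,L^+z)=0$ for all $z\in Y_{per}$. Theorem A.1(iii) gives $p\in Y_{per}$ and $L^-p=0$, so $p=0$ by Theorem A.2. Thus $D$ is surjective.

Let $\Pi$ be the orthogonal projection of $X$ onto $\mathcal C$, and consider
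$$
\Psi:X\to\mathcal C\times L^2(Q),\qquad \Psi(\xi)=\big(\Pi(\xi-\xi^*),E(\xi)\big).
$$
Its derivative at $\xi^*$ is $(\Pi,D)$. This is bijective, because $D$ maps $\mathcal C^\perp$ bijectively onto $L^2(Q)$. So $\Psi$ is a local diffeomorphism at $\xi^*$. Since $\mathcal P_{ad}=\Psi^{-1}(\mathcal C\times\{0\})$, the local inverse gives the required homeomorphism $\Phi(\eta)=\Psi^{-1}(\eta,0)$. Finally, $(\Pi,D)\eta=(\eta,0)$ for $\eta\in\mathcal C$, so $\Phi'(0)\eta=\eta$. This is (2.2). $\square$

*Proof of Theorem 2.1.* The function $J\circ\Phi$ has a local minimum at $0$, so $J'(\xi^*)$ vanishes on $\mathcal C$. As $D:\mathcal C^\perp\to L^2(Q)$ is an isomorphism, there is $p^*\in L^2(Q)$ such that $J'(\xi^*)\eta=-(p^*,D\eta)$ for all $\eta\in X$. That is,
$$
(g_y(t,y^*),z)+(h'(u^*),v)+(p^*,L^+z-mv)=0\quad\text{for all }(z,v)\in X. \tag{2.3}
$$
The choice $z=0$ gives $mp^*=h'(u^*)$. The choice $v=0$ and Theorem A.1(iii) give $p^*\in Y_{per}$ and $L^-p^*=-g_y(t,y^*)$. Hence (1.2) holds.

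The difference $p$ of two costates satisfies $L^-p=0$ and $mp=0$, so it vanishes by Theorem A.2. $\square$

**Remark 2.3.** Conversely, adding to a costate any $p\in Y_{per}$ with $L^-p=0$ and $mp=0$ produces another costate. Every proof of Theorem 2.1 must therefore establish this unique continuation property.

## 3. SECOND ORDER SUFFICIENT OPTIMALITY CONDITION

In this section $\xi^*=(y^*,u^*)$ is a normal extremal with costate $p^*$. We keep the notation of Section 2.

**Theorem 3.1.** *Assume (H1)–(H3) and (1.3). Then there exist $\varepsilon,\sigma>0$ for which*
$$
J(y,u)\ge J(y^*,u^*)+\sigma\big(\|y-y^*\|_Y^2+\|u-u^*\|^2\big),\qquad (y,u)\in\mathcal B_\varepsilon(y^*,u^*). \tag{3.1}
$$

We first record an expansion that holds at every normal extremal, whether or not (1.3) is satisfied.

**Proposition 3.2.** *As $\eta\to0$ in $\mathcal C$,*
$$
J(\Phi(\eta))-J(\xi^*)=\tfrac12\mathcal L''(\xi^*)\eta^2+o(\|\eta\|_X^2). \tag{3.2}
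$$

*Proof.* Integration by parts turns (1.2) into (2.3), which says that $\mathcal L'(\xi^*)$ vanishes on $X$. Also, $J=\mathcal L$ on $\mathcal P_{ad}$. With $d=\Phi(\eta)-\xi^*\in X$, Taylor's formula shows that the left side of (3.2) equals $\frac12\mathcal L''(\xi^*)d^2+o(\|d\|_X^2)$. Now insert $d=\eta+o(\|\eta\|_X)$. $\square$

*Proof of Theorem 3.1.* Let $\eta=(z,v)\in\mathcal C$. Multiplying $L^+z=mv$ by $z$ gives, for a.e. $t$,
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}\|z\|_H^2+\Lambda\|\nabla z\|_H^2
&\le\big(\|a\|_{L^3(\Omega)}\|z\|_{L^6(\Omega)}+\|v\|_H\big)\|z\|_H\\
&\le\tfrac\Lambda2\|\nabla z\|_H^2+C\|z\|_H^2+\|v\|_H^2 .
\end{aligned}
$$
By Gronwall's inequality, $\|\nabla z\|\le C(\|z(0)\|_H+\|v\|)$. Theorem A.1(i) and (1.1) then yield
$$
\|z\|_Y\le C\|mv-az\|\le C(\|z(0)\|_H+\|v\|).
$$
So (1.3) implies $\mathcal L''(\xi^*)\eta^2\ge\gamma_1\|\eta\|_X^2$ on $\mathcal C$, for some $\gamma_1>0$. By (3.2) and (2.2), all sufficiently small $\eta\in\mathcal C$ satisfy
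$$
J(\Phi(\eta))-J(\xi^*)\ge\frac{\gamma_1}4\|\eta\|_X^2\ge\frac{\gamma_1}{16}\|\Phi(\eta)-\xi^*\|_X^2 .
$$
By Proposition 2.2, these points $\Phi(\eta)$ cover $\mathcal B_\varepsilon(y^*,u^*)$ for some $\varepsilon>0$. This proves (3.1). $\square$

## 4. SECOND ORDER NECESSARY OPTIMALITY CONDITION

**Theorem 4.1.** *Assume (H1)–(H3). Then (1.4) holds at every weak local minimizer $\xi^*=(y^*,u^*)$ of $(P)$.*

*Proof.* By Theorem 2.1, $\xi^*$ is a normal extremal, so (3.2) applies. For $\eta\in\mathcal C$ and small $s>0$,
$$
0\le J(\Phi(s\eta))-J(\xi^*)=\tfrac{s^2}2\mathcal L''(\xi^*)\eta^2+o(s^2).
$$
Divide by $s^2$ and let $s\to0$. $\square$

## APPENDIX A.

In the first two theorems, $a$ is any element of $L^\infty(0,T;L^3(\Omega))$, and $L^\pm$ are defined by (2.1).

**Theorem A.1.**

(i) *The operators $\pm\partial_t+A$ are isomorphisms from $Y_{per}$ onto $L^2(Q)$.*

(ii) *The ranges of $L^\pm$ are closed and have finite codimension.*

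(iii) *If $p,F\in L^2(Q)$ and $(p,L^+z)=(F,z)$ for all $z\in Y_{per}$, then $p\in Y_{per}$ and $L^-p=F$.*

*Proof.* Let $\{e_j\}$ be an orthonormal basis of $H$ with $Ae_j=\kappa_je_j$ and $0<\kappa_j\to\infty$. Let $c_{kj}$, $k\in\mathbb Z$, $j\geq1$, be the coefficients of $z\in L^2(Q)$ in the basis $e^{2\pi ikt/T}e_j(x)$. Then $z\in Y_{per}$ exactly when the first sum below is finite, and we have the norm equivalences
$$
\|z\|_Y^2\simeq\sum_{k,j}(k^2+\kappa_j^2)|c_{kj}|^2,\qquad \|\nabla z\|^2\simeq\sum_{k,j}\kappa_j|c_{kj}|^2 .
$$
The operator $\pm\partial_t+A$ multiplies $c_{kj}$ by $\kappa_j\pm2\pi ik/T$. This proves (i).

Since $\kappa_j/(k^2+\kappa_j^2)\to0$ as $|k|+j\to\infty$, the embedding $Y_{per}\hookrightarrow L^2(0,T;V)$ is compact. By (1.1), so is the map $z\mapsto az$ from $Y_{per}$ to $L^2(Q)$. The Fredholm alternative gives (ii), together with $\dim(\operatorname{Ran}L^\pm)^\perp=\dim\ker L^\pm<\infty$.

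For $z,\hat z\in Y_{per}$ we have $(L^+z,\hat z)=(z,L^-\hat z)$. Hence $\ker L^\mp\subset(\operatorname{Ran}L^\pm)^\perp$, and so $\dim\ker L^-\le\dim\ker L^+\le\dim\ker L^-$. Both inclusions are therefore equalities:
$$
\ker L^\mp=(\operatorname{Ran}L^\pm)^\perp .
$$
In the situation of (iii), $F$ is orthogonal to $\ker L^+$, so $F=L^-p_0$ for some $p_0\in Y_{per}$. Then $p-p_0$ is orthogonal to $\operatorname{Ran}L^+$, so it belongs to $\ker L^-\subset Y_{per}$. This proves (iii). $\square$

**Theorem A.2.** *If $p\in Y_{per}$, $L^-p=0$ and $mp=0$, then $p=0$.*

*Proof.* Fix $x_0\in\Omega$ and let $U_R$ be the open ball of radius $R$ centered at $x_0$. Take $0<R_0<R$ with $\overline{U_R}\subset\Omega$. Put
$$
\Sigma=\overline{U_R}\setminus U_{R_0},\qquad \psi=-|x-x_0|^2,\qquad \varphi=e^{\lambda\psi}.
$$

**Step 1.** *For a suitable $\lambda>0$ and all large $\tau$, every $w\in Y_{per}$ vanishing outside $(0,T)\times\Sigma$ satisfies*
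$$
\tau\|\nabla w\|^2+\tau^3\|w\|^2\le C\|F\|^2,\qquad F:=e^{\tau\varphi}(\partial_t-A)(e^{-\tau\varphi}w), \tag{A.1}
$$
*with $C$ independent of $\tau$ and $w$.*

Set $b=M\nabla\psi$ and $\beta=b\cdot\nabla\psi$, so that $\beta\ge4\Lambda R_0^2$ on $\Sigma$. Define
$$
W=M\nabla\varphi=\lambda\varphi b,\qquad q=W\cdot\nabla\varphi=\lambda^2\varphi^2\beta,\qquad \nu=\lambda^2\varphi\beta,\qquad \mu=\operatorname{div}W+\nu .
$$
These functions do not depend on $t$, and they are $C^1$ because $M$ is $C^2$. Expanding $F$ gives
$$
F-\tau\nu w=S+(w'-\tau K),\qquad S=-Aw+\tau^2qw,\qquad K=2W\cdot\nabla w+\mu w .
$$
By periodicity,
$$
(S,w')=\frac12\int_0^T\frac d{dt}\int_\Omega\big(\tau^2qw^2-M\nabla w\cdot\nabla w\big)\,dx\,dt=0 .
$$
Consequently,
$$
\|F-\tau\nu w\|^2\ge2(S,w'-\tau K)=-2\tau(S,K). \tag{A.2}
$$

For a.e. $t$, the function $w(t)$ lies in $H^2(\Omega)$ and has compact support. We may thus integrate by parts in $x$ without boundary terms. Write $w_i=\partial_{x_i}w$, sum over repeated indices, and use $2a_{ij}w_i\,\partial_kw_j=a_{ij}\partial_k(w_iw_j)$. This gives
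$$
\begin{aligned}
(Aw,2W\cdot\nabla w)&=\int_Q\big[2a_{ij}(\partial_jW_k)w_iw_k-\operatorname{div}(a_{ij}W)w_iw_j\big],\\
(Aw,\mu w)&=\int_Q\big[\mu a_{ij}w_iw_j+wM\nabla w\cdot\nabla\mu\big],\\
-(qw,K)&=\int_Q\big[\operatorname{div}(qW)-\mu q\big]w^2 .
\end{aligned}
$$
The terms containing $\operatorname{div}W$ cancel, and we obtain
$$
-(S,K)=\int_Q\big[\Theta(\nabla w)+\tau^2(W\cdot\nabla q-\nu q)w^2+wM\nabla w\cdot\nabla\mu\big], \tag{A.3}
$$
where
$$
\Theta(\zeta)=2a_{ij}(\partial_jW_k)\zeta_i\zeta_k+(\nu a_{ij}-W\cdot\nabla a_{ij})\zeta_i\zeta_j .
$$
Now $\partial_jW_k=\lambda^2\varphi(\partial_j\psi)b_k+\lambda\varphi\,\partial_jb_k$ and $\nabla q=2\lambda^3\varphi^2\beta\nabla\psi+\lambda^2\varphi^2\nabla\beta$. Hence, uniformly on $\Sigma$,
$$
\begin{aligned}
\Theta(\zeta)&=\lambda^2\varphi\big[2(b\cdot\zeta)^2+\beta M\zeta\cdot\zeta+O(\lambda^{-1})|\zeta|^2\big],\\
W\cdot\nabla q-\nu q&=\lambda^4\varphi^3\big[\beta^2+O(\lambda^{-1})\big].
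\end{aligned}
$$
Fix $\lambda$ so large that, for some $c>0$, these expressions are at least $c|\zeta|^2$ and $c$, respectively, on $\Sigma$.

Put $I=\|\nabla w\|^2+\tau^2\|w\|^2$. The last term in (A.3) is bounded in absolute value by $C\|w\|\|\nabla w\|\le CI/\tau$. Thus $-(S,K)\ge cI/2$ for large $\tau$, and (A.2) gives
$$
c\tau I\le\|F-\tau\nu w\|^2\le2\|F\|^2+CI .
$$
For large $\tau$ this is (A.1).

**Step 2.** *If $p$ vanishes on $(0,T)\times U_{R_0}$, then it vanishes on $(0,T)\times U_R$.*

Let $R_0<R_1<R$, and choose $\chi\in C_c^\infty(U_R)$ equal to $1$ on $U_{R_1}$. Apply (A.1) to $w=e^{\tau\varphi}\chi p$. Since $p'-Ap=ap$,
$$
F=aw+e^{\tau\varphi}\Gamma,\qquad \Gamma=2M\nabla\chi\cdot\nabla p-(A\chi)p\in L^2(Q).
$$
By (1.1), the contribution of $aw$ is absorbed by $\tau\|\nabla w\|^2$ when $\tau$ is large. Hence $\tau^3\|w\|^2\le C\|e^{\tau\varphi}\Gamma\|^2$.

Let $\varphi_1=e^{-\lambda R_1^2}$. On $U_{R_1}$ we have $\Gamma=0$ and $\varphi\ge\varphi_1$, while outside $U_{R_1}$ we have $\varphi\le\varphi_1$. Dividing by $e^{2\tau\varphi_1}$, we get
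$$
\tau^3\int_0^T\!\!\int_{U_{R_1}}p^2\,dx\,dt\le C\|\Gamma\|^2 .
$$
Let $\tau\to\infty$ and then $R_1\to R$.

**Step 3.** *The zero set spreads to all of $\Omega$.*

Let $O$ be the largest open subset of $\Omega$ such that $p=0$ a.e. on $(0,T)\times O$. It contains $\omega$. Given $x\in\Omega\cap\overline O$, choose $R<\frac12\operatorname{dist}(x,\partial\Omega)$ and $x_0\in O$ with $|x-x_0|<R$. Step 2, with this center and a small $R_0$, shows that $x\in U_R\subset O$. So $O$ is both open and closed in the connected set $\Omega$, and $O=\Omega$. $\square$

It remains to justify the differentiations.

**Theorem A.3.** *Assume (H1)–(H3). For $y\in Y$ we have $f_y(t,y)\in L^\infty(0,T;L^3(\Omega))$ and $g_y(t,y)\in L^2(Q)$. The map $E:Y\times L^2(Q)\to L^2(Q)$ is $C^1$. For every $p\in Y$, including $p=0$, the functional $J+(p,E)$ is $C^2$ on $Y\times L^2(Q)$. The derivatives are obtained by pointwise differentiation.*

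*Proof.* The derivatives of $f$ and $g$ are Borel functions, being pointwise limits of difference quotients. Let $s=1$ if $N=3$. If $N\le2$, let $s$ be the maximum of $1$ and the six exponents in (H1) and (H2). In both cases $V\hookrightarrow L^{6s}(\Omega)$. So, as $y,z$ range over a bounded subset of $Y$, the function
$$
\rho=1+|y|^s+|z|^s
$$
stays bounded in $Z=L^\infty(0,T;L^6(\Omega))$. Also $Y\hookrightarrow Z$. By Hölder's inequality, multiplication is bounded from $Z^2$ to $L^\infty(0,T;L^3(\Omega))$, from $Z^3$ to $L^2(Q)$, and from $Z^5$ to $L^1(Q)$. It is therefore enough to count factors.

We omit the arguments $t,x$. At every point between $y$ and $y+z$,
$$
|f|\le C\rho^3,\quad |f_y|\le C\rho^2,\quad |f_{yy}|\le C\rho,\qquad
|g|\le C\rho^4,\quad |g_y|\le C\rho^3,\quad |g_{yy}|\le C\rho^2 .
$$
This proves the first assertion and shows that $E$ is well defined. For $\hat z\in Y$,
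$$
|f(y+z)-f(y)-f_y(y)z|\le C\rho z^2,\qquad |f_y(y+z)-f_y(y)|\,|\hat z|\le C\rho|z||\hat z| .
$$
The right sides have three factors, so their $L^2(Q)$ norms are $O(\|z\|_Y^2)$ and $O(\|z\|_Y\|\hat z\|_Y)$. Hence $E$ is $C^1$.

Next put $G=g+pf$ and $\varpi=1+|p|\in Z$. The functions $|G|$, $|G_y|$, $|G_{yy}|$ are bounded by $C\varpi\rho^4$, $C\varpi\rho^3$, $C\varpi\rho^2$. So $\int_QG(y)$ is finite, and its formal first and second derivatives are bounded forms on $Y$. For $\hat z,\tilde z\in Y$, Taylor's formula and the Lipschitz bounds in (H1) and (H2) give
$$
\begin{aligned}
|G(y+z)-G(y)-G_y(y)z|&\le C\varpi\rho^2z^2,\\
|G_y(y+z)-G_y(y)-G_{yy}(y)z|\,|\hat z|&\le C\varpi\rho z^2|\hat z|,\\
|G_{yy}(y+z)-G_{yy}(y)|\,|\hat z||\tilde z|&\le C\varpi\rho|z||\hat z||\tilde z| .
\end{aligned}
$$
Each right side has five factors. After integration, these inequalities show in turn that $y\mapsto\int_QG(y)$ is differentiable, that it is twice differentiable, and that its second derivative is continuous. The remaining part of $J+(p,E)$ is a continuous polynomial of degree two in $(y,u)$. $\square$

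## REFERENCES

[1] J. Allwright and R. Vinter, Second order conditions for periodic optimal control problems. *Control Cybern.* **34** (2005) 617–643.

[2] V. Barbu, Optimal control of linear periodic resonant systems in Hilbert spaces. *SIAM J. Control Optim.* **35** (1997) 2137–2156.

[3] H. Frankowska and Q. Lü, Second order necessary conditions for optimal control problems of evolution equations involving final point equality constraints. *ESAIM: COCV* **27** (2021) 71.

[4] A.V. Fursikov, *Optimal Control of Distributed Systems. Theory and Applications.* American Mathematical Society, Providence (2000).

[5] A.V. Fursikov and O.Yu. Imanuvilov, *Controllability of Evolution Equations.* Lecture Notes Series 34, Seoul National University (1996).

[6] S.C. Gao and N.H. Pavel, Optimal control of a functional equation associated with closed range selfadjoint operators. *Proc. Amer. Math. Soc.* **126** (1998) 2979–2986.

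[7] L. Hörmander, *Linear Partial Differential Operators.* Springer, Berlin (1963).

[8] O.Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations. *Publ. Res. Inst. Math. Sci.* **39** (2003) 227–274.

[9] H. Koch and D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients. arXiv:0704.1349 (2007).

[10] U. Langer, S. Repin and M. Wolfmayr, Functional a posteriori error estimates for parabolic time-periodic boundary value problems. arXiv:1411.2887 (2014).

[11] X. Li and J. Yong, Necessary conditions for optimal control of distributed parameter systems. *SIAM J. Control Optim.* **29** (1991) 895–908.

[12] J.-L. Lions, *Some Methods in the Mathematical Analysis of Systems and Their Control.* Science Press, Beijing; Gordon & Breach, New York (1981).

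[13] H. Liu and G. Wang, Second order optimality conditions for periodic optimal control problems governed by semilinear parabolic differential equations. *ESAIM: COCV* **27** (2021) 24.

[14] Q. Lü and Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes. arXiv:2610.02983 (2026).

[15] L.A. Lyusternik, On conditional extrema of functionals (in Russian). *Mat. Sb.* **41** (1934) 390–401.

[16] H. Maurer and J. Zowe, First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems. *Math. Programming* **16** (1979) 98–110.

[17] J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations. *J. Differential Equations* **66** (1987) 118–139.

[18] G. Wang and L. Wang, The Carleman inequality and its application to periodic optimal control governed by semilinear parabolic differential equations. *J. Optim. Theory Appl.* **118** (2003) 429–461.
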